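# Minimizing the Seller's Total Loss in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller with unlimited supply and unlimited time posts one price per period to a buyer whose valuation is a fixed, unknown integer in $[0,N]$. The seller sees only whether a sale occurs. The *total loss* of a pricing strategy is the profit it forgoes, summed over all periods and, with equal weights, over all valuations. Belegradek, Kalpakis and Yesha compute a strategy of minimum total loss in $O(N^3)$ time and $O(N^2)$ space.

We compute an exactly optimal strategy deterministically, on a word RAM, in $N\cdot 2^{O((\log\log N)^2)}=N^{1+o(1)}$ time and $N^{3/4+o(1)}$ working space. The exponent of the running time is best possible for an algorithm that writes out the search tree. We also show that the minimum total loss is $\frac12N^2\log_2\log_2N+O(N^2)$.

**Keywords:** *Pricing strategies, search trees, dynamic programming, Monge property, convex relaxation, scaling.*

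## 1 Introduction

We study the following model of Belegradek, Kalpakis and Yesha [1].

- The buyer has a valuation $X\in\{0,\dots,N\}$, which never changes and is hidden from the seller.
- In each period the seller posts a price $P$. The buyer purchases one unit exactly when $P\le X$.
- The seller's loss in that period is $X-P$ after a sale and $X$ after a refusal.

Let $tl(N)$ be the least possible sum of these losses over all periods and all $X$. How quickly can a strategy attaining $tl(N)$ be found?

The main result of [1], Theorem 3.2 there, finds one in $O(N^3)$ time and $O(N^2)$ space by dynamic programming over intervals of valuations. The standard way to accelerate such recurrences is the monotonicity method of Knuth [8] and Yao [14]. Wachs [13], Hassin and Henig [3], and Borchers and Gupta [2] extended it to costs that depend on the split point. This method fills a table indexed by all intervals, so it can give at best $O(N^2)$ time. We know of no earlier subquadratic algorithm for the problem.

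Other work concerns approximate or worst-case optimality. Karp, Koutsoupias, Papadimitriou and Shenker [6] met the same loss function in congestion control and gave near-optimal strategies. Kleinberg and Leighton [7] showed that, for a fixed valuation in $[0,1]$ and $T$ periods, the optimal regret is $\Theta(\log\log T)$, even when the valuation is uniformly random. This corresponds to the order $N^2\log\log N$ for $tl(N)$, with the constant undetermined. Leng and Kempe [9] minimize the worst-case cost of a search in polynomial time when the cost of a query is a low-degree polynomial in its distance from the target.

We find an exactly optimal strategy in $N^{1+o(1)}$ time and $N^{3/4+o(1)}$ working space (Theorem 6.2). We also determine $tl(N)$ up to an additive $O(N^2)$ (Theorem 3.3). The algorithm rests on three facts.

1. An optimal strategy is described by $N^{1/2+o(1)}$ prices placed on a tree that can be constructed in advance.
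2. A smoothed version of the loss is convex in the *squares* of these prices. This locates each optimal price to within $N^{1/2+o(1)}$.
3. The remaining choices can be optimized exactly, in time almost proportional to the number of prices times the number of candidates for each.

We borrow several general ideas. Combining scaling with a proximity bound follows Hochbaum and Shanthikumar [4]. The monotonicity of minimizers is due to Topkis [12]. Divide and conquer over noncrossing optimal paths goes back to work such as that of Reif [11] and Maes [10]. Section 6 applies that idea recursively, together with the monotone matrix search discussed in [5].

Section 2 fixes notation, and Section 3 estimates $tl(N)$. Sections 4 and 5 establish the first two facts above. Section 6 establishes the third and gives the algorithm. Section 7 lists open questions.

## 2 Preliminaries

Put $n=N+1$ and assume $N\ge4$. Logarithms are binary, and $t_+=\max(t,0)$. The symbol $\Lambda$ denotes a factor $2^{O((\log\log n)^2)}$, not always the same one. We use a RAM with words of $O(\log n)$ bits.

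Write $[i,j)=\{i,\dots,j-1\}$. A *tree on* $[i,j)$ has root $[i,j)$. Its leaves are the single valuations, and an internal node $[p,q)$ with price $k$ has children $[p,k)$ and $[k,q)$. By [1, Lemma 2.1], some optimal strategy is a tree on $[0,n)$.

For a leaf $X$, let $L(X)$ be the number of left edges above it, which is the number of refusals. The *left height* of a tree is $\max_XL(X)$. Writing $|v|$ for the number of valuations in a node $v$, the total loss of a tree $T$ is
$$
\operatorname{cost}(T)=\sum_X X\,L(X)+\sum_{v\text{ right child}}\binom{|v|}2. \tag{1}
$$
Equivalently, a left child $[p,q)$ contributes $\sigma(p,q)=\binom q2-\binom p2$, and a right child $[p,q)$ contributes $\binom{q-p}2$.

Every subtree of an optimal tree is optimal for its own interval. A tree can be *restricted* to a subinterval by skipping all prices whose outcome is already known, and this increases the loss of no valuation. In particular, restricting from $[0,n)$ to $[1,n)$ does not increase the cost. Conversely, splitting the leaf $1$ into leaves $0$ and $1$ costs nothing. Hence $tl(N)$ is the minimum cost of a tree on $[1,n)$.

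A tree of left height at most $1$ raises the price by one in each period until the valuation is known. We call it a *run*. The cost of the run on $[p,q)$, for $p\ge1$, is
$$
\operatorname{run}(p,q)=\Big(\tbinom{q-1}2-\tbinom p2\Big)_++\tbinom{(q-p)_+}3 .
$$
This expression is $0$ when $q\le p$.

A function $f$ of two variables is *Monge* if $f(p,q)+f(p',q')\le f(p,q')+f(p',q)$ whenever $p\le p'$ and $q\le q'$. Functions of one variable are Monge. So is every convex function of $\alpha(q)-\beta(p)$ with $\alpha,\beta$ nondecreasing, and so are sums of Monge functions. Thus $\operatorname{run}$ is Monge for positive integer arguments.

Consider a sum of Monge functions of pairs of variables, where each variable ranges over a finite set of integers. Such a sum is submodular, and has the following properties [12].

- **(M1)** Minimizing out all variables but two leaves a Monge function.
- **(M2)** If some variables are fixed, there is a coordinatewise least minimizer in the others. It is nondecreasing in the fixed values.

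## 3 Bounding the Total Loss

We begin with an upper bound, which is also needed in Section 4. The strategy is the cautious search of [6, 7] with slightly different step sizes.

**Lemma 3.1** *For $j\ge2$ there is a tree on $[0,j)$ in which each valuation $X$ has loss at most $X\lceil\log\log 2j\rceil+16j$.*

**Proof:** Let $J$ be the power of two with $j\le J<2j$. Put $\Delta_t=\max\{1,\,J2^{-(2^t+t-1)}\}$, so that $\Delta_0=J$. Phase $t$ begins with $X$ confined to an interval of length $\Delta_t>1$. The seller raises the price in steps of $\Delta_{t+1}$ until a refusal occurs or the interval is exhausted.

There are at most $\lceil\log\log2j\rceil$ phases, each with at most one refusal. The sales in phase $t$ lose at most $\Delta_t^2/\Delta_{t+1}\le2^{2-t}J$, and these bounds sum to at most $8J$. Finally, restrict the tree to $[0,j)$. ■

Next we prove a matching lower bound on each dyadic range.

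**Lemma 3.2** *Let $I\subseteq[a,2a)$ be an interval, and let $\lambda(m)=10+\log(a/m)$. Every tree on $I$ has cost at least $\log\big(\lambda(1)/\lambda(|I|)\big)\sum_{X\in I}X$.*

**Proof:** Consider a node of size $m$ whose left and right children have sizes $l,r$ and valuation sums $\sigma_l,\sigma_r$. Write $\lambda=\lambda(m)\ge10$. It suffices to prove
$$
\sigma_l\log\frac{\lambda(l)}\lambda+\sigma_r\log\frac{\lambda(r)}\lambda\le\sigma_l+\binom r2,
$$
because the left side telescopes when summed over all nodes, and the right side sums to the cost.

We have $\lambda(r)=\lambda+\log(1+l/r)$, $\sigma_r\le2ar$ and $\sigma_l\ge al$. So the second term on the left is at most $2al/(\lambda\ln^22)\le5\sigma_l/\lambda$.

With $\theta=m^2/(al)$ we have $\lambda(l)=2\lambda+\log\theta-10$. Hence $\log(\lambda(l)/\lambda)\le1+(\log\theta-10)/(2\lambda\ln2)$. It remains to check that
$$
5+\frac{\log\theta-10}{2\ln2}\le\frac{\lambda}{\sigma_l}\binom r2 .
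$$
If $\theta\le8$, the left side is negative. If $\theta>8$, then $l<m/8$, so $\binom r2\ge m^2/4$. Since $\sigma_l\le2al$, the right side is then at least $\theta$, which exceeds the left side. ■

**Theorem 3.3** $tl(N)=\frac12N^2\log\log N+O(N^2)$.

**Proof:** The upper bound follows from Lemma 3.1. For the lower bound, restrict an optimal tree to each interval $[\lceil n/2^{t+1}\rceil,\lceil n/2^t\rceil)$ whose left end $a$ is at least $\sqrt n$. Such an interval lies in $[a,2a)$ and has at least $a/2$ elements. By Lemma 3.2, its loss is at least $\log\log n-O(1)$ times the sum of its valuations. The omitted valuations sum to $O(n)$. ■

## 4 Restricting the Shape of Optimal Trees

In this section we construct a small tree that accommodates every optimal tree on $[1,n)$. All intervals considered lie in $[1,n)$.

We first use rotations to control the leftmost path.

**Lemma 4.1** *In an optimal tree on $[1,n)$, every right child $[k,j)$ satisfies $j\le4k$, and the leftmost path has at most $2\log n$ edges.*

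**Proof:** Suppose a node $[k,j)$ has price $p_1$ and its left child has price $p_2$. Posting $p_2$ first, and $p_1$ after a sale, changes the cost by $\binom{j-p_2}2-\binom{p_1-p_2}2-\sigma(k,p_2)$. By optimality,
$$
\binom{p_2}2-\binom k2\le\binom{j-p_2}2. \tag{2}
$$
For $k=1$ this gives $p_2\le j/2$. So the prices on the leftmost path halve every two steps, which proves the second assertion.

Now let $[k,j)$ be the right child of $[i,j)$. Let $p_1>p_2>\cdots$ be the prices on the leftmost path of the subtree at $[k,j)$. Postponing the price $k$ until $p_1,\dots,p_d$ have been refused changes the cost by $d\,\sigma(i,k)+\binom{p_d-k}2-\binom{j-k}2$. Therefore
$$
\binom{j-k}2-\binom{p_d-k}2\le d\binom k2. \tag{3}
$$
If $p_2$ exists, then (3) gives $\binom{j-p_2}2\le2\binom k2$, and (2) then gives $\binom{p_2}2\le3\binom k2$. Both $j-p_2$ and $p_2$ are thus less than $2k$.

If only $p_1$ exists, then $p_1=k+1$, and (3) gives $j\le2k$. If neither exists, then $j=k+1$. ■

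We now compare the marginal costs of different leaves. For a leaf $X$ of a tree $T$, let $A(X)$ be the sum of $|v|-1$ over the right children $v$ on the path to $X$. The root of $T$ is never counted. Put $L(T)=\sum_XL(X)$.

**Lemma 4.2** *If $T$ is optimal on $[i,j)$ and $m=j-i$, then all leaves $X,Y$ satisfy*
$$
X\,L(X)+A(X)\le j\,(L(Y)+1)+A(Y)+m+L(T).
$$

**Proof:** The case $X=Y$ is trivial. Otherwise delete $X$, replace its parent by its sibling, and renumber the leaves consecutively from $i$. No remaining leaf has a larger valuation or more left edges than before. By (1), the cost falls by at least $XL(X)+A(X)$.

Now split $Y$ into two leaves and renumber again. The new left leaf adds at most $j(L(Y)+1)$. The renumbering adds at most $L(T)$. Each right child on the path to $Y$ grows by one, which adds at most $A(Y)+m$ in total. The result is a tree on $[i,j)$, so it costs at least as much as $T$. ■

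Put $\kappa=\lceil\log\log2n\rceil+16$ and $H=28\kappa+7$.

**Lemma 4.3** *If $j\le4i$, an optimal tree on $[i,j)$ has left height at most $H$.*

**Proof:** Let $h$ be the left height and $m=j-i\le3i$. By Lemma 3.1 and restriction, $\operatorname{cost}(T)\le\kappa jm$. By (1),
$$
\sum_Y\big(jL(Y)+A(Y)\big)\le4\operatorname{cost}(T),\qquad L(T)\le\operatorname{cost}(T)/i .
$$
Choose $X$ with $L(X)=h$ and average Lemma 4.2 over $Y$. This gives
$$
hi\le4\kappa j+j+m+\kappa jm/i\le(28\kappa+7)\,i .\qquad ■
$$

Define the *$a$-weight* of a leaf $Y$ to be $aL(Y)+A(Y)$. The next lemma does not require optimality.

**Lemma 4.4** *Let $a\ge1$, let $0<\zeta\le a$, and let $t\ge0$ be an integer. If all $m$ leaves of a tree have $a$-weight at least $ta+\zeta$, then $m\ge\frac14\zeta\,a^{-2^{-t-1}}$.*

**Proof:** We use induction on $t$. The rightmost leaf has weight at most $m^2$. So for $t=0$ we have $m\ge\sqrt\zeta\ge\zeta/\sqrt a$.

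Let $t\ge1$, and follow $\tau$ right edges from the root, where $0\le\tau\le\zeta/(2m)$. These edges contribute at most $\tau m\le\zeta/2$ to any weight, so the node reached is not a leaf. In its left subtree, regarded as a tree by itself, all weights are at least $(t-1)a+\zeta/2$. By induction, that subtree has at least $\frac18\zeta a^{-2^{-t}}$ leaves. There are more than $\zeta/(2m)$ such subtrees and they are disjoint. Hence $m^2\ge\frac1{16}\zeta^2a^{-2^{-t}}$. ■

For $h\ge2$ put $b_h=40h\lceil n^{2^{-h}}\rceil\lceil\log n\rceil$.

**Lemma 4.5** *Let an optimal tree have left height at most $h$, where $h\ge2$. If there is a node $b_h$ right edges from the root, its subtree has left height at most $h-1$.*

**Proof:** Let the tree be on $[i,j)$. Let $v_0,v_1,\dots$ be its rightmost path, let $n_\tau=|v_\tau|$, and let $u_\tau$ be the left child of $v_\tau$. Put $\beta=20h\lceil n^{2^{-h}}\rceil$ and $b=b_h=2\beta\lceil\log n\rceil$.

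Suppose the subtree at $v_b$ has left height $h$. Then $n_b\ge2$. Since $n_0<n$, the sizes cannot halve in each of the $\lceil\log n\rceil$ stretches of $2\beta$ steps. So there is $s\le b-2\beta$ with $n_s<2\nu$, where $\nu=n_{s+2\beta}\ge2$.

Fix $\tau$ with $s\le\tau<s+\beta$, and use $j$-weights in the subtree at $v_\tau$. Some leaf below $v_b$ has weight at least $hj+\beta(\nu-1)\ge hj+\beta\nu/2$.

In this subtree, every leaf $X$ has $XL(X)\ge jL(X)-hn_\tau$, and the numbers $L(X)$ sum to at most $hn_\tau$. By Lemma 4.2, any two weights therefore differ by at most $j+(2h+1)n_\tau$. Since $n_\tau<2\nu$ and $\beta\ge16h+8$, every weight is at least $(h-1)j+\zeta$, where $\zeta=\beta\nu/4$.

In the subtree at $u_\tau$, regarded by itself, all weights are thus at least $(h-2)j+\zeta$. Its leftmost leaf has weight at most $(h-1)j$, so $\zeta\le j$. Lemma 4.4 now gives $|u_\tau|\ge\frac1{16}\beta\nu\,n^{-2^{1-h}}$. Summing over the $\beta$ values of $\tau$,
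$$
\tfrac1{16}\beta^2\nu\,n^{-2^{1-h}}\le n_s-n_{s+\beta}<\nu .
$$
Thus $\beta<4n^{2^{-h}}$, a contradiction. ■

We can now define the *skeleton* $S$, an unlabelled full binary tree.

- $S_1$ is a single leaf.
- For $2\le h\le H$, the tree $S_h$ is a path of $b_h$ internal nodes joined by right edges. Each of its $b_h+1$ free child positions holds a copy of $S_{h-1}$.
- $S$ is a path of $D=2\lceil\log n\rceil$ internal nodes joined by left edges. Each of its $D+1$ free child positions holds a copy of $S_H$.

Number the leaves of $S$ as $1,\dots,M$ from left to right. A node $v$ covers the leaves $s(v)+1,\dots,e(v)$. Let $M_v=e(v)-s(v)$, let $\mathcal R$ be the set of right children, and put $\Gamma=\sum_{v\in\mathcal R}M_v^2$. Let $L_r$ be the number of left edges above leaf $r$, and put $\ell=\max_rL_r$.

A *labelling* is a vector $1=x_0\le x_1\le\dots\le x_M=n$. An integer labelling assigns to $v$ the possibly empty interval $[x_{s(v)},x_{e(v)})$. Its cost is
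$$
Q(x)=\sum_{v\text{ left child}}\sigma(x_{s(v)},x_{e(v)})+\sum_{v\in\mathcal R}\binom{x_{e(v)}-x_{s(v)}}2+\sum_{r=1}^M\operatorname{run}(x_{r-1},x_r).
$$

**Lemma 4.6** *We have $M\le\sqrt n\,\Lambda$, $\Gamma\le n\Lambda$ and $\ell=O(\log n)$. The minimum of $Q$ over integer labellings is $tl(N)$. From a minimizer one obtains, in $O(M)$ time, an optimal tree in which runs are stored by their endpoints.*

**Proof:** Let $M_h,\Gamma_h$ be the parameters of $S_h$. Since $b_h+1=O(n^{2^{-h}}H\log n)$ and $H=O(\log\log n)$,
$$
M_h=\prod_{g=2}^h(b_g+1)\le n^{1/2-2^{-h}}\Lambda .
$$
Also $\Gamma_h\le(b_h+1)\Gamma_{h-1}+b_hM_h^2$. Dividing by $M_h$ and summing gives $\Gamma_H/M_H\le\sum_hb_hM_h\le\sqrt n\,\Lambda$. The three bounds follow from $M=(D+1)M_H$, $\Gamma=(D+1)\Gamma_H+DM_H^2$ and $\ell\le D+H$.

Given an integer labelling $x$, delete the empty nodes, merge each only child into its parent, and put a run at each leaf. This only discards nonnegative terms of $Q(x)$. So it produces a tree on $[1,n)$ of cost at most $Q(x)$.

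For the converse, say that a tree on $[i,j)$ *fits* a shape if some integer labelling of that shape, running from $i$ to $j$, has the same cost as the tree. A run fits $S_1$. A single valuation fits every shape, by being placed in the last leaf. A tree fits a shape whenever its two subtrees fit the two subtrees of the shape.

By induction on $h$ and Lemma 4.5, every optimal tree of left height at most $h$ fits $S_h$. By Lemmas 4.1 and 4.3, an optimal tree on $[1,n)$ then fits $S$. ■

## 5 Locating the Optimal Prices

We approximate $Q$ by a smooth function of real labellings. Write $m_r(x)=x_r-x_{r-1}$ and $|v|_x=x_{e(v)}-x_{s(v)}$, and put $\varphi(m)=(m-1)_+^3/6$. Define
$$
R(x)=\frac12\sum_{v\in\mathcal R}|v|_x^2+\frac12\sum_r(L_r+1)(x_r^2-x_{r-1}^2)+\sum_r\varphi(m_r(x)).
$$
Every summand is nonnegative on labellings.

For an integer labelling, let $\chi_r(x)=1$ if $m_r(x)\ge1$, and let $\chi_r(x)=0$ otherwise. Then
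$$
\operatorname{run}(x_{r-1},x_r)=\sigma(x_{r-1},x_r)-\chi_r(x)(x_r-1)+\varphi(m_r(x))-\tfrac16(m_r(x)-1)_+ .
$$
Since $\sum_rm_r(x)<n$, it follows that
$$
Q(x)=R(x)-\sum_r\chi_r(x)\,x_r-\frac12\sum_{v\in\mathcal R}|v|_x+O(\ell n). \tag{4}
$$

Fix a minimizer $z$ of $R$ over real labellings; it is used only in the analysis. The function $R$ is continuously differentiable and the constraints are linear. So there are multipliers $\pi_r\ge0$, with $\pi_rm_r(z)=0$, such that
$$
\nabla R(z)\cdot d=\sum_r\pi_r(d_r-d_{r-1})\qquad\text{whenever }d_0=d_M=0. \tag{5}
$$

First we bound $R(x)-R(z)$ from both sides. The lower bound comes from convexity in the variables $x_r^2$. Throughout, $\|\cdot\|$ is the maximum norm.

**Lemma 5.1** *Let $x$ be a real labelling, let $d=x-z$, and let $\partial_r=d_r-d_{r-1}$. Then*
$$
R(x)-R(z)\ge\sum_r\pi_r\frac{x_r^2-x_{r-1}^2}{2z_r}+\frac{\|d\|^2}{2\ell}, \tag{6}
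$$
$$
\begin{aligned}
R(x)-R(z)\le{}&\sum_r\pi_rm_r(x)+\frac12\sum_{v\in\mathcal R}(d_{e(v)}-d_{s(v)})^2\\
&+(\ell+1)\|d\|\sum_r|\partial_r|+\frac12\sum_r\max\{m_r(x),m_r(z)\}\,\partial_r^2 .
\end{aligned} \tag{7}
$$

**Proof:** Inequality (7) is Taylor's formula. It uses (5), the bound $\varphi''(m)\le m$, and $|d_r^2-d_{r-1}^2|\le2\|d\||\partial_r|$.

For (6), regard $R$ as a function of $u_r=x_r^2$. The linear part of its change from $z$ to $x$ is $\nabla R(z)\cdot\tilde d$, where $\tilde d_r=(x_r^2-z_r^2)/(2z_r)$. Since $\pi_r>0$ forces $z_r=z_{r-1}$, equation (5) shows that this linear part equals the first sum in (6). We now bound the amount by which each term of $R$ exceeds its linear part.

The middle sum in $R$ is linear in $u$.

For the last sum, note that $\varphi(m)=\frac12\int_1^\infty(m-c)_+^2\,dc$, and that for $p,q,c>0$,
$$
(q-p-c)_+^2=\max_{0<t\le1}\big[(1-t)q^2-(1/t-1)(p+c)^2\big].
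$$
As $(p+c)^2$ is a concave function of $p^2$, each bracket is convex in $(p^2,q^2)$. Thus $\varphi(m_r(x))$ is convex in $u$, and its excess is nonnegative.

For the first sum, put $\rho_r=x_r/z_r$. Direct expansion shows that the excess of $\frac12(x_e-x_s)^2$ is exactly $\frac12z_sz_e(\rho_e-\rho_s)^2$. So the total excess is at least
$$
E=\frac12\sum_{v\in\mathcal R}z_{s(v)}z_{e(v)}(\rho_{e(v)}-\rho_{s(v)})^2 .
$$

Fix $0<r<M$. The right child $v$ of the lowest common ancestor of leaves $r$ and $r+1$ has $s(v)=r$. Repeat this step from $e(v)$ until $M$ is reached. We obtain indices $r=r_0<r_1<\dots<r_k=M$ in which each consecutive pair is $(s(v),e(v))$ for some $v\in\mathcal R$.

Leaf $r$ lies in the left subtree of each of the $k$ ancestors used, so $k\le\ell$. Also $z_{r_t}\ge z_r$ for all $t$, and $\rho_M=1$. The Cauchy–Schwarz inequality gives
$$
E\ge z_r^2(\rho_r-1)^2/(2\ell)=d_r^2/(2\ell).\qquad ■
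$$

Second, we show that all the minimizers we need lie near $z$. For an integer $\delta\ge1$, let $G_\delta$ consist of $n$ and the numbers $1,1+\delta,1+2\delta,\dots$ below $n$. Put
$$
U=\Gamma+\ell M^2+\ell n,\qquad Z=\lceil C\sqrt{\ell U}\,\rceil,
$$
where $C$ is a sufficiently large absolute constant. By Lemma 4.6, $Z\le\sqrt n\,\Lambda$.

**Lemma 5.2** *(a) Every minimizer $x$ of $R$ over labellings with values in $G_\delta$ satisfies $\|x-z\|\le\delta Z$.*

*(b) Every minimizer $y$ of $Q$ over integer labellings satisfies $\|y-z\|\le Z$.*

**Proof:** (a) Round each coordinate of $z$ up to $G_\delta$, obtaining $x'$. Equal coordinates remain equal, so $\pi_rm_r(x')=0$ for all $r$. Each coordinate rises by less than $\delta$. Hence (7) gives $R(x')-R(z)=O(\delta^2(\ell M+n))=O(\delta^2U)$. Since $R(x)\le R(x')$, the claim follows from (6).

(b) If $M\ge n$, then $Z\ge n$ and there is nothing to prove. Assume $M\le n-1$. We compare $Q(y)$ from both sides with
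$$
K=R(z)-\sum_r(z_r-\pi_r)_+-\frac12\sum_{v\in\mathcal R}|v|_z .
$$

*Lower bound.* Let $\eta=\|y-z\|$. If $\chi_r(y)=1$, then $(y_r^2-y_{r-1}^2)/2\ge y_r-\frac12$, and so
$$
\pi_r\frac{y_r^2-y_{r-1}^2}{2z_r}-\chi_r(y)y_r\ \ge\ -\Big(y_r-\frac12\Big)\Big(1-\frac{\pi_r}{z_r}\Big)_+-\frac12\ \ge\ -(z_r-\pi_r)_+-\eta-\frac12 .
$$
If $\chi_r(y)=0$, the first expression is zero and the final bound still holds. Moreover, $\frac12\sum_{v\in\mathcal R}|v|_y\le\frac12\sum_{v\in\mathcal R}|v|_z+M\eta$. By (4) and (6),
$$
Q(y)\ge K+\frac{\eta^2}{2\ell}-2M\eta-O(U). \tag{8}
$$

*Upper bound.* We shrink $z$ slightly to make room for one extra valuation in each leaf with $\pi_r<z_r$. Let $\alpha_r=1$ if $\pi_r<z_r$, and let $\alpha_r=0$ otherwise. Put $\gamma_r=\alpha_1+\dots+\alpha_r$ and $\theta=\gamma_M/(n-1)\le1$. Define
$$
y'_r=\big\lceil1+(1-\theta)(z_r-1)+\gamma_r\big\rceil .
$$
This is an integer labelling. It satisfies $\alpha_r\le m_r(y')\le m_r(z)+2$, and $m_r(y')=\alpha_r$ whenever $m_r(z)=0$. In particular, $\pi_rm_r(y')=\pi_r\alpha_r$.

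For $d=y'-z$ and every node $v$, we have
$$
\|d\|\le M+1,\qquad|d_{e(v)}-d_{s(v)}|\le2M_v+\theta|v|_z,\qquad\sum_r|\partial_r|\le3M .
$$
We substitute these bounds in (7). Its second term is at most $4\Gamma+2\theta^2R(z)$, and its third term is $O(\ell M^2)$. Since $m^2(m+2)=O(1+\varphi(m))$, its last term is at most
$$
\frac12\sum_r(m_r(z)+2)(2+\theta m_r(z))^2=O\big(n+M+\theta^2R(z)\big).
$$
Comparing $z$ with the equally spaced labelling gives
$$
R(z)\le\frac{(n-1)^2}{2M^2}\,\Gamma+\frac{(\ell+1)n^2}2+\frac{(n-1)^3}{6M^2}.
$$
As $\theta\le M/(n-1)$, this shows that $\theta^2R(z)=O(U)$. Therefore $R(y')\le R(z)+\sum_r\pi_r\alpha_r+O(U)$.

Now apply (4), using $\chi_r(y')\ge\alpha_r$ and $\|d\|\le M+1$. We get
$$
Q(y')\le R(z)+\sum_r\alpha_r(\pi_r-z_r)-\frac12\sum_{v\in\mathcal R}|v|_z+O(U)=K+O(U).
$$
Since $Q(y)\le Q(y')$, inequality (8) yields $\eta=O(\ell M+\sqrt{\ell U})=O(\sqrt{\ell U})$. ■

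## 6 Minimizing the Total Loss

We first show how to optimize when every price has few candidates. Ordinary dynamic programming would tabulate all pairs of candidates at every node. We evaluate only monotone sequences of pairs.

**Lemma 6.1** *For each node $v$ of $S$, let $f_v$ be a Monge function with $O(\log n)$-bit integer values, computable in constant time. Let $x_0=1$ and $x_M=n$, and let every other $x_r$ range over a sorted set of at most $W$ integers, accessible in constant time, where $2\le W\le n^{O(1)}$. Then a minimizer of $\sum_vf_v(x_{s(v)},x_{e(v)})$ can be found in $MW\Lambda$ time and $O(M)+n^{1/4}W\Lambda$ space.*

**Proof:** The *blocks* are $S$ and the copies of the trees $S_h$ used in its construction. They are nested to depth $H$. For a block $B$, let $F_B(p,q)$ be the minimum of the sum of the terms of its nodes when its two end labels are $p$ and $q$. By (M1), $F_B$ is Monge.

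A *chain* is a list of pairs that is nondecreasing in both coordinates. A chain of candidate pairs has fewer than $2W$ distinct entries. We describe a recursive procedure that evaluates $F_B$ on a chain of length $O(W)$. If $B$ is a leaf, this takes $O(W)$ time.

Otherwise, let $B$ have sub-blocks $B_1,\dots,B_c$, separated by labels $k_1,\dots,k_{c-1}$. With $k_0=p$ and $k_c=q$,
$$
F_B(p,q)=f_B(p,q)+\min_{k_1,\dots,k_{c-1}}\ \sum_{\tau=1}^c\big[F_{B_\tau}(k_{\tau-1},k_\tau)+g_\tau(k_\tau)\big]. \tag{9}
$$
Here $f_B$ is the term of the root of $B$. Each $g_\tau(k)$ is either zero or the term of another node on the path defining $B$. That term has the form $f_v(k,q)$ if $B$ is a copy of $S_h$, and $f_v(p,k)$ if $B=S$. By (M2), the least minimizer in (9) is nondecreasing along the chain.

*Halving the chain.* Remove repetitions from the chain, and call its entries *queries*. Solve the middle query, then the middle queries of the two halves, and so on. This takes $O(\log W)$ rounds.

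For a query $t$ in the current round, let $I^t_\tau$ be the set of candidates for $k_\tau$ that lie between the values of $k_\tau$ in the least minimizers of the nearest solved queries on either side. If there is no solved query on one side, impose no bound on that side. Let $I^t_0$ and $I^t_c$ be the singletons given by the query itself.

These sets contain the least minimizer for $t$. For queries $t<t'$ in the same round, $\max I^t_\tau\le\min I^{t'}_\tau$. Hence $\sum_t|I^t_\tau|=O(W)$ for each $\tau$.

*One round.* Start with $V^t_0=0$. For $\tau=1,\dots,c$, compute for all queries of the round together
$$
V^t_\tau(k)=g_\tau(k)+\min_{k'\in I^t_{\tau-1}}\big[V^t_{\tau-1}(k')+F_{B_\tau}(k',k)\big],\qquad k\in I^t_\tau .
$$
The bracket is Monge in $(k',k)$, so its least minimizer $k'$ is nondecreasing in $k$. We therefore apply the same halving to $k\in I^t_\tau$, in $O(\log W)$ steps. In each step, for each selected $k$, we scan the values of $k'$ between the minimizers already found for the neighbours of $k$.

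List all pairs $(k',k)$ scanned in one step, ordered by $t$, then by $k$, then by $k'$. Within one query, the list is nondecreasing in both coordinates, and has length at most $|I^t_{\tau-1}|+|I^t_\tau|$. The sets belonging to different queries are ordered, so the whole list is a chain of length $O(W)$. A single recursive call on $B_\tau$ thus supplies all the values needed in the step.

Backtracking through the least minimizers $k'$ recovers the least minimizer in (9) for every query of the round.

*Cost.* One call on $B$ makes $O(\log^2W)$ calls on each sub-block, with $O(W)$ additional work per call. A call on $S$ therefore takes $MW\cdot O(\log W)^{2H}\le MW\Lambda$ time.

To recover all the labels, call the procedure on $S$ with the single pair $(1,n)$. Then call it on each sub-block with the end labels just found, and continue downwards. This costs a further factor $O(H)$.

An active call stores $O(cW)$ words. So the recursion uses $O\big(W(D+\sum_hb_h)\big)\le n^{1/4}W\Lambda$ words, in addition to the $O(M)$ words for the skeleton and its labels. ■

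We now combine the results of Sections 4 and 5 with this procedure.

**Theorem 6.2** *Given $N$, a deterministic word-RAM algorithm computes $tl(N)$, together with a pricing tree of minimum total loss on $\{0,\dots,N\}$, in*
$$
N\cdot2^{O((\log\log N)^2)}\ \text{time}\qquad\text{and}\qquad N^{3/4}\cdot2^{O((\log\log N)^2)}\ \text{working space}.
$$
*The tree is produced in a form of size $N^{1/2+o(1)}$ that gives each successive price in constant time. It can be written out in full within the same time bound.*

**Proof:** The algorithm is as follows.

1. Construct $S$ and compute $Z$. Set $x=(1,\dots,1,n)$ and $\delta=2^{\lceil\log n\rceil}$.
2. While $\delta>1$, halve $\delta$, and replace $x$ by a minimizer of $R$ among the labellings with values in $G_\delta$ that lie within distance $3\delta Z$ of $x$.
3. Find a minimizer $y$ of $Q$ among the integer labellings within distance $2Z$ of $x$.
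4. Convert $y$ into a tree by Lemma 4.6, and split the leaf $1$ into leaves $0$ and $1$.

We claim that $\|x-z\|\le\delta Z$ initially and after each iteration of Step 2. It holds initially because $\delta\ge n$. Just after $\delta$ is halved, we have $\|x-z\|\le2\delta Z$. By Lemma 5.2(a), the region searched then contains every minimizer of $R$ over labellings with values in $G_\delta$. The new $x$ is therefore such a minimizer, and Lemma 5.2(a) restores the claim.

After Step 2 we have $\|x-z\|\le Z$. By Lemma 5.2(b), the region searched in Step 3 contains every minimizer of $Q$. By Lemma 4.6, $Q(y)=tl(N)$ and the output tree is optimal.

It remains to implement Steps 2 and 3. Both $Q$ and $6R$ are sums of integer-valued Monge terms attached to the nodes of $S$. For negative $m$ we read $\binom m2$ as the convex polynomial $m(m-1)/2$. Each term has absolute value $O(n^3)$ on $[1,n]^2$.

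We enforce $x_{r-1}\le x_r$ by adding to leaf $r$ the Monge penalty $P\cdot(x_{r-1}-x_r)_+$, where $P$ is a large constant multiple of $Mn^3$. Every region searched contains a labelling, so the penalized minimizer is a labelling.

Each coordinate has at most $W=6Z+2\le\sqrt n\,\Lambda$ candidates. By Lemmas 4.6 and 6.1, each of the $O(\log n)$ minimizations takes $n\Lambda$ time and $n^{3/4}\Lambda$ space. The output has $O(M)$ nodes and runs, and within a run the next price is the previous price plus one. Expanding the runs takes $O(n)$ time. ■

A pricing tree on $\{0,\dots,N\}$ has $N$ internal nodes. The running time is therefore optimal, up to a factor $N^{o(1)}$, among algorithms that write the tree out.

## 7 Conclusions

For a constant valuation with equal weights on $\{0,\dots,N\}$, the time needed to minimize the total loss exactly drops from $O(N^3)$ to $N^{1+o(1)}$. The minimum itself is $\frac12N^2\log\log N+O(N^2)$. The time bound is asymptotic, and its constants are too large for practical use.

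The proofs use the equal weights in both the exchange argument and the convexity argument. They do not cover the arbitrary priors of [1, Theorem 3.5] or the maximum loss. It would be interesting to know which priors admit a subquadratic algorithm. Since an optimal strategy has a description of size $N^{1/2+o(1)}$, one may also ask whether that description can be found in sublinear time.
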